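# Universal Lipschitzian stability of extended generalized equations via coderivative angles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which set-valued mappings $F$ the solution map of
$$0\in F(y)+Q(y-x)$$
is Lipschitz-like at a given solution for *every* maximal monotone $Q$. For closed-graph, locally bounded $F$ on $\mathbb R^n$, this holds if and only if a scale-invariant angle $\alpha$ of the coderivative of $F$ is acute. The largest Lipschitzian bound over all $Q$ is then $1/\cos\alpha$. No monotonicity, continuity or convex-valuedness of $F$ is assumed, and no qualification condition is imposed. For maximal monotone $F$ on a reflexive space, the property holds exactly at those interior points of the domain around which $F$ is $\delta$-monotone. For convex functions on $\mathbb R^n$, $n\ge2$, it means that the gradient is locally constant or quasiconformal.

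*Keywords:* Variational analysis; Generalized equations; Coderivatives; Lipschitzian stability; Monotone operators; Quasiconformal mappings

## 1. Introduction

Generalized equations, introduced by Robinson [14], provide a common language for optimality conditions, variational inequalities and equilibrium problems. They combine a single-valued *base* with a set-valued *field*. Motivated by nonsmooth optimization and set-valued variational inequalities, Mordukhovich and Nam [11] studied the *extended* model
$$0\in F(x,y)+Q(x,y),\tag{1.1}$$
in which the base $F$ is set-valued too. Their Theorem 5.3 derives the Lipschitz-like property of the solution map from two coderivative conditions coupling $F$ with $Q$, together with inner semicontinuity and normal compactness assumptions.

The classical theory has a feature that such joint conditions conceal: some bases work with all fields. Let $F,Q\colon Y\rightrightarrows Y^*$, and let the parameter translate the field:
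$$S_Q(x):=\{y\in Y\mid 0\in F(y)+Q(y-x)\}.\tag{1.2}$$
This covers set-valued variational inequalities over a moving convex set $\Omega+x$, and stationary points of $\varphi(y)+\psi(y-x)$. If $F$ is single-valued, Lipschitzian and strongly monotone on a Hilbert space, then $S_Q$ is Lipschitzian for every maximal monotone $Q$. Which bases of the extended model behave in this way?

**Definition 1.1** (Universal stability). The base $F$ is *universally stable* at $\bar y\in\operatorname{dom}F$ if $S_Q$ is Lipschitz-like around $(0,\bar y)$ for every maximal monotone $Q$ with $\bar y\in S_Q(0)$. We denote by $\Lambda F(\bar y)$ the supremum of $\operatorname{lip}S_Q(0,\bar y)$ over these fields.

The moduli and neighborhoods may depend on $Q$, so finiteness of $\Lambda F(\bar y)$ is not part of the definition.

We characterize universal stability and compute $\Lambda F(\bar y)$ in two settings: closed-graph, locally bounded bases on $\mathbb R^n$ (Theorem 4.3), and maximal monotone bases on reflexive spaces (Theorem 5.1). Nonmonotone bases in infinite dimensions are not treated. In $\mathbb R^n$, the conditions of [11] can certify universal stability only for bases that are both Lipschitz-like and metrically regular. Neither property is necessary. In fact, limiting coderivatives at the reference point cannot decide the question. On $\mathbb R^2$, the gradients of $\|y\|^4$ and $y_1^4+y_2^4$ have the same coderivative at the origin, and only the first is universally stable there.

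Several lines of earlier work are relevant. Refined regularity criteria for given sums and implicit multifunctions appear in [4,12]. Wachsmuth [17] obtained sharp constants for moving-set problems with Lipschitzian, strongly monotone bases. In control theory, Chen et al. [2] proved a small-angle theorem for single-valued stable systems in a feedback loop assumed to be well posed. Our Theorem 3.2 has the same angle condition and constant, but its hypotheses concern only normals to closed graphs, and solvability is a conclusion. Khong and van der Schaft [6] proved converse passivity theorems for classes of linear systems, assuming a gain bound uniform over all passive partners. Finally, $\delta$-monotonicity goes back to Sobolevskii (see [9]), and its relation to quasiconformality is due to Kovalev [7]; see also [8].

Section 2 collects the required tools. Section 3 refines the calculus of [11] by tilting multipliers and derives a stability criterion, which also applies to (1.1). Section 4 shows that the criterion is exact for a generic monotone field. Section 5 deals with monotone bases and gives examples.

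All spaces are real and nonzero, and $\mathbb R^n$ is Euclidean. We write $\mathbb B$ and $\mathbb B^*$ for closed unit balls, $B(y,\rho):=y+\rho\mathbb B$, and $\angle(u,v)\in[0,\pi]$ for the angle between nonzero vectors.

## 2. Basic definitions and preliminaries

We follow [10,16]. The Fréchet and limiting normal cones are denoted by $\widehat N$ and $N$. The Fréchet coderivative of a mapping $G$ is
$$\widehat D^*G(x,y)(y^*):=\{x^*\mid (x^*,-y^*)\in\widehat N((x,y);\operatorname{gph}G)\},$$
and $D^*G$ is defined in the same way from $N$. The mapping $G$ is *Lipschitz-like* around $(\bar x,\bar y)\in\operatorname{gph}G$ with modulus $\ell$ if
$$G(x)\cap V\subset G(x')+\ell\|x-x'\|\mathbb B$$
for some neighborhood $V$ of $\bar y$ and all $x,x'$ near $\bar x$. The infimum of these moduli is $\operatorname{lip}G(\bar x,\bar y)\in[0,\infty]$.

We use four known facts.

* **(F1)** If $\Omega\subset\mathbb R^d$ and $\xi\in\widehat N(\bar p;\Omega)$, there is a $C^1$ function $h$ with $\nabla h(\bar p)=\xi$ whose unique maximizer over $\Omega$ is $\bar p$ [16, Theorem 6.11].
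* **(F2)** Let $\Omega_1,\Omega_2\subset\mathbb R^d$ be closed, $\xi\in\widehat N(\bar p;\Omega_1\cap\Omega_2)$ and $\varepsilon>0$. Then $\|\xi-\xi_1-\xi_2\|\le\varepsilon$ for some $\xi_i\in\widehat N(p_i;\Omega_i)$ with $p_i\in\Omega_i\cap B(\bar p,\varepsilon)$. This is the finite-dimensional case of the weak fuzzy sum rule [1, Section 3.3], and it needs no qualification condition.
* **(F3)** If $Q$ is maximal monotone on $\mathbb R^n$ and $v\in\widehat D^*Q(y,z)(u)$, then $\langle v,u\rangle\ge0$ [13, Theorem 2.1].
* **(F4)** On a reflexive space, a sum of two maximal monotone operators is maximal monotone if the domain of one meets the interior of the domain of the other. A maximal monotone operator is locally bounded in the interior of its domain, and it is surjective if its domain is bounded [15,18].

We also record the standard neighborhood criterion in a form with explicit neighborhoods.

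**Lemma 2.1** (Neighborhood criterion). *Let $G\colon\mathbb R^n\rightrightarrows\mathbb R^n$ and $c\ge0$. Let $O$ be an open set in which $\operatorname{gph}G\cap O$ is relatively closed, and suppose that*
$$\|x^*\|\le c\|y^*\|\quad\text{whenever }x^*\in\widehat D^*G(x,y)(y^*),\ (x,y)\in\operatorname{gph}G\cap O.\tag{2.1}$$
*If $y\in G(x)$, $c'>c$, $\rho=\|x'-x\|$ and $B(x',\rho)\times B(y,c'\rho)\subset O$, then $G(x')$ meets $B(y,c'\rho)$. In particular, $\operatorname{lip}G\le c$ on $\operatorname{gph}G\cap O$.*

**Proof.** The function $(p,q)\mapsto c'\|p-x'\|+\|q-y\|$ equals $c'\rho$ at $(x,y)$. It therefore attains its minimum over $\operatorname{gph}G$ at a point $(p,q)$ of the indicated product of balls. If $p\ne x'$, the optimality condition gives a limiting normal $(x^*,-y^*)$ at $(p,q)$ with $\|x^*\|=c'$ and $\|y^*\|\le1$. This is impossible, since (2.1) passes to limiting normals. $\square$

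**Definition 2.2** (Coderivative angle). For $F\colon\mathbb R^n\rightrightarrows\mathbb R^n$ and $(\bar y,\bar z)\in\operatorname{gph}F$, let $\theta F(\bar y,\bar z)$ be the infimum of those $\alpha\in[0,\pi]$ for which
$$\langle v,u\rangle\ge\|v\|\,\|u\|\cos\alpha\quad\text{whenever }v\in\widehat D^*F(y,z)(u),$$
at all $(y,z)\in\operatorname{gph}F$ in some neighborhood of $(\bar y,\bar z)$.

The function $\theta F$ is upper semicontinuous on $\operatorname{gph}F$. By (F3), $\theta Q\le\pi/2$ for every maximal monotone $Q$. Pairs with $u=0$ or $v=0$ impose no restriction, although they obstruct the Lipschitz-like property and metric regularity, respectively.

## 3. Tilted multipliers and a small-angle criterion

Theorem 4.2 of [11] decomposes a normal to the kernel of $F_1+F_2$ into coderivative elements with a common argument. That argument may vanish, in which case angles give no information. The next lemma shows that, before passing to the limit, the two arguments can be made to differ in any prescribed direction.

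**Lemma 3.1** (Tilted rule for normals to kernels). *Let $F_1,F_2\colon\mathbb R^d\rightrightarrows\mathbb R^n$ have closed graphs, and let $M:=F_1\cap(-F_2)$ be bounded around $\bar p\in\operatorname{dom}M$. Given $\xi\in\widehat N(\bar p;\operatorname{dom}M)$ and $a\in\mathbb R^n$, there are $\bar z\in M(\bar p)$, $t_k\downarrow0$ and $\xi_{ik}\in\widehat D^*F_i(p_{ik},z_{ik})(u_{ik})$, $i=1,2$, such that*
$$p_{ik}\to\bar p,\quad z_{1k}\to\bar z,\quad z_{2k}\to-\bar z,\quad \xi_{1k}+\xi_{2k}\to\xi,\quad \frac{u_{2k}-u_{1k}}{t_k}\to a.$$

**Proof.** Take $h$ from (F1), a closed ball $B$ around $\bar p$ on which $M$ is bounded, and $t_k\downarrow0$. Let $(p_k,z_k)$ maximize $h(p)+t_k\langle a,z\rangle$ over the compact set $\operatorname{gph}M\cap(B\times\mathbb R^n)$. Every cluster point of $\{p_k\}$ maximizes $h$ over $B\cap\operatorname{dom}M$, so $p_k\to\bar p$. Along a subsequence, $z_k\to\bar z\in M(\bar p)$. For large $k$,
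$$(\nabla h(p_k),t_ka)\in\widehat N\big((p_k,z_k);\operatorname{gph}F_1\cap\operatorname{gph}(-F_2)\big).$$
Apply (F2) with $\varepsilon=t_k^2$, and write the resulting normals as $(\xi_{1k},-u_{1k})$ and $(\xi_{2k},u_{2k})$. Reflection turns the second into the normal $(\xi_{2k},-u_{2k})$ to $\operatorname{gph}F_2$. All the asserted limits follow. $\square$

For the model (1.2), the set of multipliers is $M(x,y):=F(y)\cap(-Q(y-x))$.

**Theorem 3.2** (Small-angle criterion). *Let $F,Q\colon\mathbb R^n\rightrightarrows\mathbb R^n$ have closed graphs. Let $\alpha,\beta\ge0$ satisfy $\alpha+\beta<\pi$, and put*
$$c:=\frac1{\sin\max\{\alpha+\beta,\pi/2\}}.$$
*Consider the following condition at a point $(x,y)$:*
$$M\text{ is bounded around }(x,y),\quad \theta F(y,z)\le\alpha\ \text{ and }\ \theta Q(y-x,-z)\le\beta\ \text{ for all }z\in M(x,y).\tag{3.1}$$

(i) *If (3.1) holds throughout an open set $O$, then $S_Q$ satisfies the assumptions of Lemma 2.1 on $O$.*

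(ii) *If (3.1) holds at $(\bar x,\bar y)\in\operatorname{gph}S_Q$, then $\operatorname{lip}S_Q(\bar x,\bar y)\le c$.*

**Proof.** (i) The set $\operatorname{gph}S_Q=\operatorname{dom}M$ is closed relative to $O$, because $M$ has closed graph and is locally bounded there. Let $(x^*,-y^*)$ be a Fréchet normal to this set at $(x,y)\in O$. Put $b:=-x^*$ and $f:=x^*-y^*$. We claim that
$$\angle(f,b)\le\alpha+\beta\quad\text{if }f\ne0\text{ and }b\ne0.\tag{3.2}$$
This gives $\|y^*\|=\|f+b\|\ge\|b\|/c=\|x^*\|/c$. The same inequality is obvious if $f$ or $b$ vanishes, so (2.1) will follow.

Suppose that (3.2) fails. Choose $\alpha'>\alpha$ and $\beta'>\beta$ with $\alpha'+\beta'<\angle(f,b)$. The cones
$$C_1:=\{u\mid\langle u,f\rangle\ge\|u\|\|f\|\cos\alpha'\},\qquad C_2:=\{u\mid\langle u,b\rangle\ge\|u\|\|b\|\cos\beta'\}$$
meet only at the origin, by the triangle inequality for angles. At least one of $\alpha',\beta'$ is less than $\pi/2$. Set $a:=f$ if $\alpha'<\pi/2$, and $a:=-b$ otherwise.

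Apply Lemma 3.1 with this $a$ to $F_1(x,y):=F(y)$ and $F_2(x,y):=Q(y-x)$. Then $\xi_{1k}=(0,f_k)$ and $\xi_{2k}=(-b_k,b_k)$, where
$$f_k\in\widehat D^*F(y_k,z_{1k})(u_{1k}),\qquad b_k\in\widehat D^*Q(w_k,z_{2k})(u_{2k}).$$
The base points converge to $(y,z)$ and $(y-x,-z)$ for some $z\in M(x,y)$. Since $\xi_{1k}+\xi_{2k}\to(x^*,-y^*)$, we have $b_k\to b$ and $f_k\to f$. By (3.1), $u_{1k}\in C_1$ and $u_{2k}\in C_2$ for large $k$.

If $\alpha'<\pi/2$, then $C_1$ is convex, $a\in\operatorname{int}C_1$ and $0\notin\operatorname{int}C_1$. Hence, for large $k$,
$$u_{2k}=u_{1k}+t_k(a+o(1))\in\operatorname{int}C_1,$$
which contradicts $C_1\cap C_2=\{0\}$. Otherwise $\beta'<\pi/2$, and the same contradiction follows from $u_{1k}=u_{2k}+t_k(b+o(1))\in\operatorname{int}C_2$.

(ii) The mapping $M$ is upper semicontinuous at $(\bar x,\bar y)$, and the angles are upper semicontinuous. Thus (3.1) holds on a neighborhood of this point with $\alpha+\varepsilon$ and $\beta+\varepsilon$. Apply (i) and Lemma 2.1, and let $\varepsilon\downarrow0$. $\square$

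Stability under translations controls more general perturbations. Write $F_x:=F(x,\cdot)$ and $Q_x:=Q(x,\cdot)$.

**Corollary 3.3** (General parameter dependence). *Let $S$ be the solution map of (1.1), where $F,Q\colon X\times\mathbb R^n\rightrightarrows\mathbb R^n$ and $X$ is a normed space, and let $\bar y\in S(\bar x)$. Let $\alpha,\beta,c$ be as in Theorem 3.2. Suppose there are $\ell\ge0$ and an open set $V\ni\bar y$ such that, for all $x,x'$ near $\bar x$:*

(a) *$F_x$ and $Q_x$ have closed graphs, one of them is bounded on $V$, and $\theta F_x\le\alpha$, $\theta Q_x\le\beta$ at all graph points over $V$;*

(b) *$G_x^{-1}(z)\cap V\subset G_{x'}^{-1}(z)+\ell\|x-x'\|\mathbb B$ for $G=F,Q$ and all $z$.*

*Then $\operatorname{lip}S(\bar x,\bar y)\le(1+2c)\ell$.*

**Proof.** Let $y\in S(x)\cap V$ have multiplier $z$. By (b), there are $y_1,y_2\in B(y,\ell\|x-x'\|)$ with $z\in F_{x'}(y_1)$ and $-z\in Q_{x'}(y_2)$. Thus $y_1\in T(y_1-y_2)$, where $T$ is the mapping (1.2) for the pair $F_{x'},Q_{x'}$.

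Theorem 3.2(i) applies to $T$ on $O:=\{(s,v)\mid v\in V,\ v-s\in V\}$, which does not depend on $x'$. Fix $c'>c$. For $(x,x',y)$ near $(\bar x,\bar x,\bar y)$, Lemma 2.1 gives a point of $T(0)=S(x')$ within $c'\|y_1-y_2\|$ of $y_1$. This point is within $(1+2c')\ell\|x-x'\|$ of $y$. $\square$

## 4. Exact bounds and universally stable bases

Put $\kappa(\alpha):=1/\cos\alpha$ for $\alpha<\pi/2$, and $\kappa(\alpha):=\infty$ otherwise. For monotone fields, Theorem 3.2 with $\beta=\pi/2$ gives the bound $\kappa(\alpha)$. We show that it cannot be improved for any base.

The gradients of convex $C^1$ functions on $\mathbb R^n$ form a completely metrizable space under locally uniform convergence. Let $\mathcal H$ consist of those gradients $q$ that are strictly monotone and satisfy
$$\sup_{r>0}\ \min_{\|w\|=r}\langle q(w),w\rangle/r=\infty.$$
Both requirements define $G_\delta$ sets, so $\mathcal H$ is a Baire space. It contains the gradients of all strongly convex $C^1$ functions.

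Each $q=\nabla\psi\in\mathcal H$ is injective. It is also surjective, since $\psi-\langle\zeta,\cdot\rangle$ attains its minimum over a suitable ball at an interior point. Moreover, $q^{-1}(\zeta)$ is jointly continuous in $(q,\zeta)$. Indeed, let $q(w)=\zeta$ and $\varepsilon>0$. For $(q',\zeta')$ near $(q,\zeta)$ we have $\langle q'(w+v)-\zeta',v\rangle>0$ whenever $\|v\|=\varepsilon$. Monotonicity then gives $(q')^{-1}(\zeta')\in B(w,\varepsilon)$.

**Lemma 4.1** (Prescribing one Hessian). *Let $\zeta\in\mathbb R^n$, and let $A$ be symmetric and positive definite. The smooth $q\in\mathcal H$ with $\nabla q(q^{-1}(\zeta))=A$ are dense in $\mathcal H$.*

**Proof.** By mollifying and adding a small quadratic, it suffices to approximate $\nabla\psi$ when $\psi$ is smooth and strongly convex. Choose $\mu>0$ with $\nabla^2\psi\succeq2\mu I$ and $A\succeq2\mu I$, and translate so that $\nabla\psi(0)=\zeta$.

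Let $\chi\colon\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. Put $\chi_k(w):=\chi(k^{-1}\ln\|w\|)$, with $\chi_k(0):=1$, and
$$\psi_k(w):=\psi(w)+\tfrac12\chi_k(w)\big\langle(A-\nabla^2\psi(0))w,w\big\rangle.$$
Then $\psi_k=\psi$ outside $e^{-k}\mathbb B$. Since $\|w\|\|\nabla\chi_k(w)\|+\|w\|^2\|\nabla^2\chi_k(w)\|=O(1/k)$, inside this ball we have, uniformly,
$$\nabla^2\psi_k=(1-\chi_k)\nabla^2\psi(0)+\chi_kA+o(1)\succeq\mu I$$
for large $k$. Finally, $\nabla\psi_k(0)=\zeta$, $\nabla^2\psi_k(0)=A$, and $\nabla\psi_k\to\nabla\psi$ uniformly. $\square$

**Theorem 4.2** (Exact bound for generic fields). *Let $F\colon\mathbb R^n\rightrightarrows\mathbb R^n$ have closed graph. For every $q$ in a dense $G_\delta$ subset of $\mathcal H$,*
$$\max\{1,\operatorname{lip}S_q(x,y)\}=\kappa\big(\theta F(y,-q(y-x))\big)\quad\text{for all }(x,y)\in\operatorname{gph}S_q.$$

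**Proof.** The inequality "$\le$" follows from Theorem 3.2 and (F3), since $M(x,y)\subset\{-q(y-x)\}$.

For the converse, consider the pairs $(V,\ell)$ in which $V\subset\mathbb R^{2n}$ is an open ball with rational center and rational radius $r_V$, the number $\ell>1$ is rational, and $\kappa(\theta F)>\ell$ at some point of $V\cap\operatorname{gph}F$. Let $\mathcal U(V,\ell)$ be the set of $q\in\mathcal H$ for which there are $(y,z)\in V\cap\operatorname{gph}F$ and $h$ with $0<\|h\|<r_V$ such that
$$S_q(x+h)\cap B(y,\ell\|h\|)=\emptyset,\qquad\text{where }x:=y-q^{-1}(-z).\tag{4.1}$$
Note that $y\in S_q(x)$ here.

*The set $\mathcal U(V,\ell)$ is open.* Keep $y,z,h$ fixed. If (4.1) fails for a sequence $q_j\to q$, there are $y_j\in B(y,\ell\|h\|)$ with
$$-q_j\big(y_j-y+q_j^{-1}(-z)-h\big)\in F(y_j).$$
Passing to a convergent subsequence shows that (4.1) fails for $q$.

*The set $\mathcal U(V,\ell)$ is dense.* By Definition 2.2, there are $(y,z)\in V\cap\operatorname{gph}F$, a unit vector $u$ and a nonzero $v\in\widehat D^*F(y,z)(u)$ such that $\omega:=\angle(u,v)$ satisfies $\cos\omega<1/\ell$. We first find $b$ with
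$$\langle b,u\rangle>0,\qquad\|b\|>\ell\|v+b\|.\tag{4.2}$$
If $\omega\ge\pi/2$, take $b:=-v+\varepsilon u$ with small $\varepsilon>0$. Otherwise $0<\omega<\pi/2$, and $v=\|v\|(u\cos\omega+e\sin\omega)$ for a unit vector $e\perp u$. The vector $b_0:=-\|v\|e/\sin\omega$ satisfies $\|v+b_0\|=\|b_0\|\cos\omega$, so $b:=b_0+\varepsilon u$ works.

The matrix $A:=I-uu^T+bb^T/\langle b,u\rangle$ is symmetric and positive definite, and $Au=b$. By Lemma 4.1, it suffices to show that $\mathcal U(V,\ell)$ contains every smooth $q\in\mathcal H$ with $\nabla q(q^{-1}(-z))=A$.

For such $q$, the map $(x',y')\mapsto(y',-q(y'-x'))$ sends $\operatorname{gph}S_q$ into $\operatorname{gph}F$. Pulling back the normal $(v,-u)$ gives
$$(-b,\,v+b)\in\widehat N((x,y);\operatorname{gph}S_q),$$
with $x$ as in (4.1). For $h:=-tb$, $t>0$, and any $y'\in B(y,\ell\|h\|)$,
$$\langle-b,h\rangle+\langle v+b,y'-y\rangle\ge\big(\|b\|-\ell\|v+b\|\big)\|h\|.$$
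By (4.2) and the definition of Fréchet normals, no such $y'$ lies in $S_q(x+h)$ when $t$ is small. This is (4.1).

Now let $q$ belong to all the countably many sets $\mathcal U(V,\ell)$. Take $(x,y)\in\operatorname{gph}S_q$, $z:=-q(y-x)$ and a rational $\ell$ with $1<\ell<\kappa(\theta F(y,z))$. Let the balls $V$ shrink to $(y,z)$. Since $q^{-1}$ is continuous, (4.1) violates the Lipschitz-like inclusion with modulus $\ell$ arbitrarily close to $(x,y)$. Hence $\operatorname{lip}S_q(x,y)\ge\ell$. $\square$

We can now answer the question in finite dimensions.

**Theorem 4.3** (Characterization of universally stable bases). *Let $F\colon\mathbb R^n\rightrightarrows\mathbb R^n$ have closed graph and be bounded around $\bar y\in\operatorname{dom}F$. Put $\alpha:=\max_{z\in F(\bar y)}\theta F(\bar y,z)$. The following are equivalent:*

(a) *$F$ is universally stable at $\bar y$;*

(b) *$S_{\nabla\psi}$ is Lipschitz-like around $(0,\bar y)$ for every strictly convex $C^1$ function $\psi$ with $-\nabla\psi(\bar y)\in F(\bar y)$;*

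(c) *$\alpha<\pi/2$.*

*In this case $\Lambda F(\bar y)=1/\cos\alpha$, and the supremum is attained.*

**Proof.** The maximum defining $\alpha$ exists by upper semicontinuity; let it be attained at $\bar z$. Theorem 3.2 and (F3) show that (c) implies (a) and $\Lambda F(\bar y)\le1/\cos\alpha$. Clearly (a) implies (b).

Take $q$ from Theorem 4.2, and put $\bar x:=\bar y-q^{-1}(-\bar z)$ and $Q:=q(\cdot-\bar x)$. This field is of the type in (b), and $S_Q(x)=S_q(\bar x+x)$. Therefore
$$\max\{1,\operatorname{lip}S_Q(0,\bar y)\}=\kappa(\alpha).$$
This proves that (b) implies (c), and it gives attainment when $\alpha>0$. If $\alpha=0$, use $Q:=N(\cdot;\{\bar y\})$, for which
$$S_Q(x)=\{\bar y+x\}\cap\operatorname{dom}F.\tag{4.3}$$
This mapping is Lipschitz-like by (a), so its exact bound is $1$. $\square$

**Remark 4.4** (Comparison with known results). For (1.2) in $\mathbb R^n$, conditions (5.6) and (5.7) of [11] together say that
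$$\big[v\in D^*F(\bar y,\bar z)(u),\ \ -v\in D^*Q(\bar y,-\bar z)(u)\big]\ \Longrightarrow\ u=v=0.$$
For $Q\equiv-\bar z$ this is metric regularity of $F$. For $Q=N(\cdot;\{\bar y\})$ it is the Lipschitz-like property of $F$.

A universally stable base need not even be inner semicontinuous. Let $F(0):=\mathbb B$, and let $F(y)$ be the unit sphere for $y\ne0$. A Fréchet normal $(v,-u)$ at $(y,z)\in\operatorname{gph}F$ has $v=0$ if $\|z\|=1$, and $u=0$ if $\|z\|<1$. Thus $\theta F\equiv0$ and $\Lambda F\equiv1$.

## 5. Monotone bases in reflexive spaces

Let $Y$ be reflexive. A mapping $F\colon Y\rightrightarrows Y^*$ is *$\delta$-monotone* on $U$ if
$$\langle z'-z,y'-y\rangle\ge\delta\|z'-z\|\,\|y'-y\|\quad\text{for all }y,y'\in U,\ z\in F(y),\ z'\in F(y').$$
For monotone $F$, let $\delta F(\bar y)$ be the supremum of those $\delta\in[0,1]$ for which this holds on some neighborhood of $\bar y$. We abbreviate $\Delta y:=y'-y$ and $\Delta z:=z'-z$. The next result requires no normal compactness.

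**Theorem 5.1** (Universally stable monotone bases). *A maximal monotone $F\colon Y\rightrightarrows Y^*$ is universally stable at $\bar y\in\operatorname{dom}F$ if and only if $\bar y\in\operatorname{int}\operatorname{dom}F$ and $\delta F(\bar y)>0$. In this case $\Lambda F(\bar y)=1/\delta F(\bar y)$, and the supremum is attained by the subdifferential of a convex function.*

We need two lemmas. The first is a version of Kovalev's quasisymmetry estimate [7].

**Lemma 5.2** (Comparison of directions). *Let $\dim Y\ge2$, $0<\delta\le1$ and $m:=\lceil16/\delta\rceil$. Let $G$ be monotone with $r\mathbb B\subset\operatorname{dom}G$, and suppose that $\langle z,v\rangle\ge\delta\|z\|\|v\|$ whenever $z\in G(v)$ and $\|v\|\le r$. Then*
$$\|z\|\le(6/\delta)^m\|z'\|\quad\text{if }z\in G(v),\ z'\in G(v'),\ 0<2^m\|v\|\le\|v'\|\le r.$$

**Proof.** First let $v=te$ and $v'=t'e'$, where $e,e'$ are unit vectors, $\|e-e'\|\le\delta/4$ and $0<2t\le t'\le r$. Monotonicity gives
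$$\tfrac32t'\|z'\|\ge\langle z',v'-v\rangle\ge(t'-t)\langle z,e\rangle+t'\langle z,e'-e\rangle\ge\tfrac14\delta t'\|z\|,$$
so $\|z\|\le(6/\delta)\|z'\|$.

The unit circle of a normed plane has length at most $8$. In the general case we can therefore find unit vectors $e_0=v/\|v\|,\dots,e_m=v'/\|v'\|$ with $\|e_{j+1}-e_j\|\le\delta/4$. Apply the first estimate successively along the points $2^j\|v\|e_j$, $0\le j<m$, followed by $v'$. $\square$

**Lemma 5.3** (A worst-case field). *Let $F$ be monotone with $0\in F(0)$. Let $\kappa_0\in[1,\infty]$ be the infimum of those $\ell\ge1$ for which $\|\Delta z\|\|\Delta y\|\le\ell\langle\Delta z,\Delta y\rangle$ for all pairs of points of $\operatorname{gph}F$ near $(0,0)$. Then there is a proper lower semicontinuous convex $\psi$ with $0\in\partial\psi(0)$ and*
$$\max\{1,\operatorname{lip}S_{\partial\psi}(0,0)\}\ge\kappa_0.$$

**Proof.** Let $\mathcal R$ consist of the bounded, uniformly continuous mappings $R=\nabla g\colon Y^*\to Y$, where $g$ is convex, $g(0)=0$ and $R(0)=0$. This space is complete in the supremum metric. For $\psi(w):=g^*(-w)$ we have $0\in\partial\psi(0)$ and
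$$y\in S_{\partial\psi}(x)\iff x=y+R(z)\ \text{ for some }z\in F(y).$$

This solution map has at most one value at each point. Indeed, if $y+R(z)=y'+R(z')$, monotonicity of $F$ and $R$ gives $\langle\Delta z,R(z')-R(z)\rangle=0$. Thus $g(z')=g(z)+\langle\Delta z,R(z)\rangle$. Hence $R(z)\in\partial g(z')=\{R(z')\}$, and $y=y'$.

For rational $\ell\in[1,\kappa_0)$ and $j\in\mathbb N$, let $\mathcal U_{\ell,j}$ be the set of $R\in\mathcal R$ such that
$$\|\Delta y\|>\ell\,\|\Delta y+R(z')-R(z)\|$$
for some pair of points of $\operatorname{gph}F$ within $1/j$ of $(0,0)$. These sets are open, and any $R$ in their intersection has the required property. By Baire's theorem, it suffices to prove that they are dense.

We first approximate a given $R=\nabla g$ by an element vanishing near $0$. Let $\tau$ be nondecreasing and Lipschitzian, equal to $0$ on $(-\infty,\varepsilon]$ and to $1$ on $[2\varepsilon,\infty)$. Then $\tau(g)R$ belongs to $\mathcal R$ and vanishes near $0$. Its distance from $R$ is at most $\sup\{\|R(z)\|\mid g(z)\le2\varepsilon\}$.

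This supremum tends to $0$ with $\varepsilon$. To see this, let $\eta>0$ and choose $s>0$ such that $R$ varies by at most $\eta/2$ over distances at most $s$. If $\|R(z)\|\ge\eta$ and the unit vector $e\in Y^*$ norms $R(z)$, then $0\le g(z-se)\le g(z)-s\eta/2$.

So assume that $R=0$ near $0$. Arbitrarily close to $(0,0)$ there are pairs with $\ell\langle\Delta z,\Delta y\rangle<\|\Delta z\|\|\Delta y\|$. For such a pair, choose $h\in Y$ with
$$\ell\|h\|<\|\Delta y\|,\qquad\langle\Delta z,h\rangle>\langle\Delta z,\Delta y\rangle.$$
Then $d:=h-\Delta y$ satisfies $\langle z',d\rangle>\langle z,d\rangle$ and $\|d\|\le2\|\Delta y\|$. Take a nondecreasing Lipschitzian $\sigma\colon\mathbb R\to[-1,1]$ with $\sigma(0)=0$ and $\sigma(\langle z',d\rangle)-\sigma(\langle z,d\rangle)=1$. The mapping
$$\widetilde R:=R+\sigma(\langle\cdot,d\rangle)\,d$$
lies in $\mathcal R$, within $2\|\Delta y\|$ of $R$. It satisfies $\Delta y+\widetilde R(z')-\widetilde R(z)=h$, so it belongs to $\mathcal U_{\ell,j}$. $\square$

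**Proof of Theorem 5.1.** *Sufficiency.* Let $F$ be $\delta$-monotone on $B(\bar y,2r)\subset\operatorname{dom}F$, where $0<\delta\le1$. Take $y\in S_Q(x)\cap B(\bar y,r)$ with multiplier $z$. Let $x'=x+h$, where $\|h\|/\delta<\rho\le r$, and put $B:=B(y,\rho)$.

The point $y+h$ lies in $\operatorname{int}B$ and in the domain of $Q(\cdot-x')$. By (F4), the operator $F+N(\cdot;B)+Q(\cdot-x')$ is surjective. Hence there are $y'\in B$, $z'\in F(y')$ and $\nu\in N(y';B)$ with $-z'-\nu\in Q(y'-x')$. Monotonicity of $Q$ gives
$$\langle\Delta z+\nu,\Delta y\rangle\le\langle\Delta z+\nu,h\rangle.$$
If $\nu\ne0$, then $\|\Delta y\|=\rho$ and $\langle\nu,\Delta y\rangle=\rho\|\nu\|$, so
$$\delta\rho\,(\|\Delta z\|+\|\nu\|)\le\|h\|\,(\|\Delta z\|+\|\nu\|).$$
This contradicts the choice of $\rho$. Thus $y'\in S_Q(x')\cap B$, and $\Lambda F(\bar y)\le1/\delta F(\bar y)$.

*Necessity.* The field in (4.3) shows that $\bar y\in\operatorname{int}\operatorname{dom}F$, and it gives the bound $1$. This settles the case $\dim Y=1$, where $\delta F(\bar y)=1$.

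Let $\dim Y\ge2$. The set $F(\bar y)$ is nonempty, closed and bounded, so it contains a boundary point $\bar z$. Translating the base and the fields, we may assume that $(\bar y,\bar z)=(0,0)$. Lemma 5.3 gives $\kappa_0<\infty$. It remains to prove that
$$\sup\{\|z\|\mid z\in F(y),\ \|y\|<t\}\to0\quad\text{as }t\downarrow0.\tag{5.1}$$
Indeed, (5.1) gives $\delta F(0)=1/\kappa_0$. The bound is then attained by the field of Lemma 5.3 if $\kappa_0>1$, and by that of (4.3) if $\kappa_0=1$.

Choose $r>0$ and $\delta\in(0,1]$ such that $\langle z,y\rangle\ge\delta\|z\|\|y\|$ on $\operatorname{gph}F\cap(r\mathbb B\times r\mathbb B^*)$. By (F4), the truncation
$$G:=\big(F^{-1}+N(\cdot;r\mathbb B^*)\big)^{-1}$$
is maximal monotone with domain $Y$. If $z\in G(v)$, then $v=y+\nu$ with $z\in F(y)$ and $\nu\in N(z;r\mathbb B^*)$. Here $\langle z,\nu\rangle=\|z\|\|\nu\|$, and $\nu=0$ unless $\|z\|=r$. Since $\langle z,y\rangle\ge0$, we get $\|\nu\|\le\|v\|$ and hence $\|y\|\le2\|v\|$. For $\|v\|\le r/2$ it follows that
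$$\langle z,v\rangle\ge\delta\|z\|(\|y\|+\|\nu\|)\ge\delta\|z\|\|v\|.$$
Thus Lemma 5.2 applies to $G$ on $(r/2)\mathbb B$.

Suppose that, for some $s\in(0,r/2]$, we had $\|z\|\ge s$ whenever $z\in G(v)$ and $0<\|v\|\le s$. Then $\langle z,v\rangle\ge\delta s\|v\|$ for these pairs. By monotonicity along rays, this inequality holds on all of $\operatorname{gph}G$. Maximality gives $\delta s\mathbb B^*\subset G(0)$. Since $\delta s<r$, also $\delta s\mathbb B^*\subset F(0)$, contrary to the choice of $\bar z$.

Hence there are $0\ne v_k\to0$ and $z_k\in G(v_k)$ with $z_k\to0$. By Lemma 5.2,
$$\varepsilon(t):=\sup\{\|z\|\mid z\in G(v),\ 0<\|v\|\le2t\}\to0\quad\text{as }t\downarrow0.$$
When $\varepsilon(t)<r$, we have $\emptyset\ne G(v)\subset F(v)$ for $0<\|v\|\le2t$. Let $\|y\|<t$, $z\in F(y)$ and $\|e\|=1$. Monotonicity between $y$ and $y+te$ gives $\langle z,e\rangle\le\varepsilon(t)$. This proves (5.1). $\square$

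**Corollary 5.4** (Rigidity). *Let $Y$ be reflexive with $\dim Y\ge2$, and let a maximal monotone $F$ be universally stable at $\bar y$. Then, near $\bar y$, the mapping $F$ is single-valued, continuous, and either constant or injective. In the second case $Y$ is isomorphic to a Hilbert space.*

**Proof.** Let $F$ be $\delta$-monotone, $\delta>0$, on an open ball $U\subset\operatorname{dom}F$ around $\bar y$. It is universally stable throughout $U$, so (5.1) gives single-valuedness and continuity there. Each set $U\cap F^{-1}(z)$ is convex and closed in $U$. If it has two points, it is also open, by Lemma 5.2 applied to $F(y+\cdot)-z$ at each of its points $y$. It then equals $U$. This proves the dichotomy.

Let $F$ be injective on $U$, and let $L\subset Y$ be a subspace with $2\le\dim L<\infty$. The mapping $v\mapsto F(\bar y+v)|_L$ is strictly monotone and $\delta$-monotone near $0\in L$. Mollification preserves both properties. The derivative of a mollification at a suitable point is therefore a nonzero operator $A\colon L\to L^*$ with $\langle Av,v\rangle\ge\delta\|Av\|\|v\|$. Lemma 5.2 applied to $A$ gives
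$$\delta(\delta/12)^m\|A\|\|v\|^2\le\langle Av,v\rangle\le\|A\|\|v\|^2,\qquad v\in L.$$
So all finite-dimensional subspaces of $Y$ are uniformly isomorphic to Euclidean spaces. By Joichi's theorem [5], this implies that $Y$ is isomorphic to a Hilbert space. $\square$

For example, on $L^p[0,1]$ with $1<p<\infty$ and $p\ne2$, only locally constant maximal monotone bases are universally stable. For maximal monotone $F$ on $\mathbb R^n$, Theorems 4.3 and 5.1 together give
$$\delta F(\bar y)=\min_{z\in F(\bar y)}\cos\theta F(\bar y,z),\qquad\bar y\in\operatorname{int}\operatorname{dom}F.\tag{5.2}$$
This complements the coderivative characterizations of monotonicity in [3].

**Corollary 5.5** (Universally stable convex costs). *Let $\varphi$ be proper, lower semicontinuous and convex on $\mathbb R^n$, $n\ge2$, and not affine on any neighborhood of $\bar y\in\operatorname{dom}\partial\varphi$. Then $\partial\varphi$ is universally stable at $\bar y$ if and only if $\varphi$ is differentiable near $\bar y$ with quasiconformal gradient. In this case*
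$$\Lambda\,\partial\varphi(\bar y)=\frac{H+1}{2\sqrt H},\qquad H:=\operatorname*{ess\,lim\,sup}_{y\to\bar y}\frac{\lambda_{\max}(\nabla^2\varphi(y))}{\lambda_{\min}(\nabla^2\varphi(y))}.$$

**Proof.** Kovalev's theorem [7] (see [9, Theorem 1.3]) states that, for $n\ge2$ and $\delta>0$, a nonconstant $\delta$-monotone mapping on a ball is locally quasisymmetric, hence quasiconformal. Together with Theorem 5.1 and Corollary 5.4, this proves necessity.

Conversely, a quasiconformal gradient belongs to $W^{1,n}_{\rm loc}$. Its derivative is almost everywhere symmetric and positive definite, with bounded condition number. For a continuous $W^{1,1}_{\rm loc}$ mapping $f$ on a ball, $\delta$-monotonicity is equivalent to
$$\langle\nabla f(y)v,v\rangle\ge\delta\|\nabla f(y)v\|\|v\|\quad\text{for a.e. }y\text{ and all }v.$$
For smooth $f$ this follows by differentiation and by integration along segments. The general case follows by mollification, since $\{z\mid\langle z,v\rangle\ge\delta\|z\|\|v\|\}$ is a closed convex cone.

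By Kantorovich's inequality, the best $\delta$ for a symmetric positive definite matrix with condition number $k$ is $2\sqrt k/(k+1)$. Thus $\delta\,\partial\varphi(\bar y)=2\sqrt H/(H+1)$, and Theorem 5.1 applies. $\square$

The Kantorovich constant also appears in [17], with the ratio of the Lipschitz and strong monotonicity constants in place of $H$. Here the two eigenvalues are compared at the same point, so $H$ can be finite when that ratio is infinite.

**Example 5.6** (Degenerate and non-Lipschitzian bases).

(i) On $\mathbb R^2$, the function $\|y\|^4$ has $H=3$. Its gradient is universally stable at $0$, with $\Lambda=2/\sqrt3$. For $y_1^4+y_2^4$ the eigenvalue ratio is essentially unbounded near $0$. By Corollary 5.5 and Theorem 4.3, there is a strictly convex $C^1$ function $\psi$ with $\nabla\psi(0)=0$ for which the minimizer of $y_1^4+y_2^4+\psi(y-x)$ is not Lipschitzian near $x=0$. Both gradients are smooth with zero derivative at the origin, so their coderivatives there coincide.

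(ii) Let $\{a_j\}$ be dense in the unit ball of $\mathbb R^n$, $n\ge2$, and put $\varphi(y):=\sum_j2^{-j}\|y-a_j\|^{3/2}$. Each summand has $H=2$, so $\nabla\varphi$ is $(2\sqrt2/3)$-monotone. It is not Lipschitzian around any point of $\mathbb B$, because
$$\langle\nabla\varphi(a_j+v)-\nabla\varphi(a_j),v\rangle\ge\tfrac32\,2^{-j}\|v\|^{3/2}.$$
For any nonempty compact set $K$, the graph of $F:=\nabla\varphi+K$ is a union of translates of $\operatorname{gph}\nabla\varphi$. Each of its Fréchet normals is a Fréchet normal to one of these translates. By (5.2) and Theorem 4.3, $F$ is universally stable everywhere, with $\Lambda F\le3/(2\sqrt2)$.
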